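# Multi-weighted Reachability Games: Faster Pareto Frontiers and the Price of Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-weighted reachability game, a player $\mathcal P_1$ tries to reach a target against an opponent while keeping $d$ accumulated costs low. Brihaye and Goeminne compute the Pareto frontier of the cost profiles that $\mathcal P_1$ can ensure in time $O(d^4W^{4d}n^{4d+3})$, for $n$ vertices and natural weights at most $W$. We strengthen this result in two ways.

*(i)* For natural weights and fixed $d\ge2$, one algorithm computes the frontiers of all vertices in time $\tilde O(m(nW)^{d-1})$, where $m$ is the number of edges. Its time is also polynomial in the size of its input and output. Under the Strong Exponential Time Hypothesis, the exponent of the first bound is optimal on sparse arenas. Unless $\mathrm P=\mathrm{NP}$, the second bound is impossible when $d$ is part of the input.

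*(ii)* We allow negative weights. For $d=2$ the frontier may be infinite. We locate it up to a pseudo-polynomial additive error in pseudo-polynomial time, and we compute an exact semilinear description in pseudo-polynomial space. For $d=3$ no algorithm computes such a description, even if only one component has negative weights. For $d\ge 2$ and numbers in binary, the constrained existence problem is EXPTIME-complete if one component may have negative weights, EXPSPACE-complete if two may, and undecidable if three may.

**Keywords:** two-player games on graphs, multi-weighted reachability games, Pareto frontier, output-sensitive algorithms, negative weights

## 1. Introduction

**Games with Several Costs.** A controller facing a hostile environment can be modelled by two players, $\mathcal P_1$ and $\mathcal P_2$, who move a token along the edges of a graph. In a *multi-weighted reachability game* [1], each edge carries $d$ weights and $\mathcal P_1$ pays their sums until a target is reached. A cost profile is *ensured* if some strategy of $\mathcal P_1$ respects all its $d$ bounds against every behavior of $\mathcal P_2$. The minimal ensured profiles form the *Pareto frontier*.

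**Computing the Pareto Frontier.** Brihaye and Goeminne [1, Theorem 2.4] show that, for natural weights, the frontier is computable in exponential time, and in pseudo-polynomial time if $d$ is fixed. Their analysis gives $O(d^4W^{4d}n^{4d+3})$, which is $O(W^8n^{11})$ for two costs. Two questions remain: what is the right exponent, and must large weights be expensive when the frontiers are small?

**Negative Weights.** Weights of both signs are needed when a resource can be earned as well as spent. The analysis in [1] relies on the fact that $\mathcal P_1$ never benefits from a cycle, so that plays can be cut after $n$ steps. With negative weights, he may repeat a cycle to trade one cost for another. The frontier can then be infinite, and the fixpoint iteration of [1] need not terminate.

**Paper Organization.** Section 2 gives the definitions and states the results. Section 3 treats natural weights, Section 4 integer weights, and Section 5 the constrained existence problem. Four proofs are outlined in the main text and given in full in the appendices.

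**Contributions.** All our results concern the componentwise order; we do not address the lexicographic order also studied in [1].

First, for natural weights and fixed $d\ge2$, we compute all frontiers in time $\tilde O(m(nW)^{d-1})$, which is $\tilde O(mnW)$ for two costs. The same algorithm is polynomial in the size of the game and of all its frontiers, however large the weights are. Conditional lower bounds accompany both guarantees.

Second, we remove the sign restriction for $d=2$. The boundary of the ensured set stays within a distance polynomial in $n$ and $W$ of two half-lines, which we compute in pseudo-polynomial time. From them we obtain an exact semilinear description of the frontier. This is impossible for $d=3$.

Third, for every $d\ge2$ we determine the complexity of deciding whether a given profile is ensured, as a function of the number of components with negative weights. The main new step is the exponential-space bound for two such components.

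**Related Work.** With one player, dynamic programming over budgets goes back to Joksch [2], and the lexicographic generation of Pareto-optimal labels to Martins [3]. Our first algorithm adapts both ideas to games. Counting the frontiers of all vertices in the output is necessary: unless $\mathrm P=\mathrm{NP}$, a single frontier cannot be computed in output-polynomial time, even with one player [4]. Abboud et al. [5] prove lower bounds for one-player bicriteria paths under the Strong Exponential Time Hypothesis (SETH). Our NP-hardness gadget is in the style of Gurvich and Khachiyan [6].

With integer weights and $d=1$, the game is solvable in pseudo-polynomial time [7]. Related shortest-path and total-payoff problems are undecidable when enough dimensions are available [8, 9]. The hardness results of Section 5 follow easily from known results on counter games [10, 11, 12].

The closest work to Section 4 is the *belt theorem* for simulation between one-counter nets [13, 14, 15]; see also [16]. We borrow from it the plan of confining a boundary to thin belts and then treating the belts as a one-counter system. There, counters are nonnegative and the belts start near the corner of a quadrant. Here budgets range over $\mathbb Z^2$, plays may pass from one belt to another, and nothing fixes the position of the belts in advance. We bound this position through an auxiliary energy game and a theorem of Jurdziński, Lazić and Schmitz [17], which extends work of Chaloupka [18]. The use of mean-payoff games on linear combinations of the weights follows Chatterjee and Velner [19].

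## 2. Preliminaries

### 2.1. Two-Player Multi-weighted Reachability Games

**Weighted Arena.** An *arena* is a finite directed graph $(V,E)$ without dead ends, with a partition $V=V_1\uplus V_2$ and a weight function $w:E\to\mathbb Z^d$. We put $n=|V|$ and $m=|E|$. We let $W\ge1$ bound the absolute values of all weights, and set $L=nW$. Component $i$ is *signed* if $w_i(e)<0$ for some edge $e$. The weights are *natural* if no component is signed.

Numbers are written in binary unless stated otherwise. Tuples are compared componentwise, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ is the $i$th unit vector. The notation $\tilde O$ hides factors polynomial in $\log L$. Our constructions use parallel edges, which can be removed by subdivision.

**Plays and Strategies.** A *game* is an arena with a target set $F\subseteq V$. At a vertex of $V_i$, player $\mathcal P_i$ chooses the next edge. A strategy may use the whole history; it is *positional* if it uses only the current vertex. The cost of a play is the sum of its weights up to the first visit to $F$, and is infinite if there is no such visit. We may assume that the only edge leaving a target is a self-loop of weight $\mathbf 0$.

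**Budgets.** Let $\mathrm{Ensure}(v)$ be the set of $x\in\mathbb Z^d$ such that some strategy of $\mathcal P_1$ from $v$ makes the cost of every play at most $x$. Let $\mathrm{Pareto}(v)$ be its set of minimal elements. Unlike [1], we omit the infinite profile.

We view $x$ as a *budget*: an edge $e=(v,v')$ leads from the *configuration* $(v,x)$ to $(v',x-w(e))$. Then $x\in\mathrm{Ensure}(v)$ if and only if $\mathcal P_1$ can force the play from $(v,x)$ into $F\times\mathbb N^d$.

**Lemma 2.1.**

1. $\mathrm{Ensure}(v)$ is upward closed, and equals $\mathbb N^d$ for $v\in F$. If $v\in V_1$ (resp. $v\in V_2$), then $x\in\mathrm{Ensure}(v)$ if and only if $x-w(e)\in\mathrm{Ensure}(v')$ for some (resp. every) edge $e=(v,v')$.
2. Emptiness of $\mathrm{Ensure}(v)$ is decidable in polynomial time. If the set is nonempty, it contains $L\mathbf 1$.
3. If the weights are natural, $\mathrm{Ensure}(v)$ is the upward closure of $\mathrm{Pareto}(v)$, and $\mathrm{Pareto}(v)\subseteq\{0,\dots,L\}^d$.

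*Proof.* Statement 1 follows from the definitions. For Statement 2, $\mathrm{Ensure}(v)$ is nonempty exactly when $v$ is in the attractor of $F$, and an attractor strategy reaches $F$ within $n$ steps. For Statement 3, every ensured $x$ is ensured by a strategy that reaches $F$ within $n$ steps [1, Proposition 3.3]. Hence the componentwise minimum of $x$ and $L\mathbf 1$ is ensured too. ∎

**Example 2.2.** Let $u$ and $v$ belong to $\mathcal P_1$, each with an edge of weight $(0,0)$ to a target. Give $u$ a self-loop of weight $(1,-1)$ and $v$ a self-loop of weight $(-1,0)$. Then $\mathrm{Pareto}(u)=\{(k,-k)\mid k\in\mathbb N\}$ is infinite. Moreover $\mathrm{Ensure}(v)=\mathbb Z\times\mathbb N$ has no minimal element. With signed components we therefore compute both sets.

### 2.2. Studied Problems

#### 2.2.1. Ensured Values

The first problem is to compute the Pareto frontiers. Recall that SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

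**Theorem 2.3.** *Consider games with natural weights.*

1. *For fixed $d\ge2$, the frontiers of all vertices can be computed in time $\tilde O(mK^{d-1})$, where*
$$K=1+\min\Big\{nW,\ \sum_{(v,v')\in E}|\mathrm{Pareto}(v')|\Big\}.$$
*This is $\tilde O(m(nW)^{d-1})$, and it is polynomial in the size of the input and the output.*
2. *Fix $d\ge2$ and a rational $\alpha\ge0$, and let $\gamma=1+(1+\alpha)(d-1)$. For $m\le2n$ and $W\le n^\alpha$, the bound above is $\tilde O(n^\gamma)$. Under SETH, no algorithm computes even one frontier of such games in time $O(n^{\gamma-\delta})$ with $\delta>0$.*
3. *If $d$ is part of the input, no algorithm computes all frontiers in time polynomial in the input and the output, unless $\mathrm P=\mathrm{NP}$.*

These statements are proved by Theorem 3.4 and Propositions 3.5 and 3.6.

For $d=2$, call $v$ *empty* if $\mathrm{Ensure}(v)=\emptyset$, *full* if $\mathrm{Ensure}(v)=\mathbb Z^2$, and *proper* otherwise. Put $z(x)=x_1-x_2$. Given two *slopes* $s^+(v),s^-(v)\in[0,1]$, define
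$$h_v(x)=\min\{x_1,x_2\}+s^\varepsilon(v)\,|z(x)|,\qquad\text{where }\varepsilon\in\{+,-\}\text{ satisfies }\varepsilon z(x)\ge0 .$$
The curve $h_v=0$ consists of two half-lines from the origin, and $h_v(x+j\mathbf 1)=h_v(x)+j$.

**Theorem 2.4.** *Consider games with integer weights.*

1. *Let $d=2$. In time polynomial in $n$ and $W$, one can compute the empty, full and proper vertices, rational slopes for the proper vertices, and a number $C$ polynomial in $n$ and $W$, such that for every proper $v$,*
$$h_v(x)\ge C\ \Rightarrow\ x\in\mathrm{Ensure}(v),\qquad h_v(x)\le-C\ \Rightarrow\ x\notin\mathrm{Ensure}(v).$$
2. *Let $d=2$. The sets $\mathrm{Ensure}(v)$ and $\mathrm{Pareto}(v)$ are semilinear. Descriptions of them can be computed in working space polynomial in $n$ and $W$.*
3. *For $d=3$, no algorithm computes a semilinear description of $\mathrm{Pareto}(v)$, even if only one component is signed.*

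Statements 1 and 2 are proved in Section 4.4, and Statement 3 follows from Proposition 4.8.

#### 2.2.2. Constrained Existence

**Definition 2.5 (CE Problem).** Given a game, a vertex $v_0$ and $x\in\mathbb Z^d$, decide whether $x\in\mathrm{Ensure}(v_0)$.

For natural weights the problem is PSPACE-complete [1]. Section 5 proves the rest of the classification.

**Theorem 2.6.** *Consider games with at most $\kappa$ signed components, where $d\ge\max\{2,\kappa\}$ is fixed or part of the input. The CE problem is EXPTIME-complete for $\kappa=1$, EXPSPACE-complete for $\kappa=2$, and undecidable for $\kappa\ge3$.*

*If $d$ is fixed and the weights and $x$ are written in unary, it is in P for $\kappa=1$ and PSPACE-complete for $\kappa=2$.*

## 3. Ensured Values with Natural Weights

In this section the weights are natural and $d\ge2$. We write $\hat x$ for the first $d-1$ components of $x$.

### 3.1. Sweep Algorithm

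We fix the first $d-1$ budgets and minimize the last one. For $b\in\mathbb Z^{d-1}$, let
$$f_b(v)=\min\{h\mid (b,h)\in\mathrm{Ensure}(v)\}=\min\{x_d\mid x\in\mathrm{Pareto}(v),\ \hat x\le b\},\tag{1}$$
with $\min\emptyset=\infty$.

For $b\in\mathbb N^{d-1}$, the *slice* $H_b$ is the following one-dimensional game. An edge $e$ with $\hat w(e)=\mathbf 0$ is kept, with weight $w_d(e)$. Every other edge $e=(v,v')$ is redirected to a new target, with weight $w_d(e)+f_{b-\hat w(e)}(v')$. If this weight is infinite, the edge is redirected to a non-target sink instead.

**Lemma 3.1.** *The least cost that $\mathcal P_1$ can ensure from $v$ in $H_b$ is $f_b(v)$.*

*Proof.* From $(v,(b,h))$, the first $d-1$ budgets stay equal to $b$ until an edge $e=(u,u')$ with $\hat w(e)\ne\mathbf 0$ is taken. From that point, $\mathcal P_1$ wins exactly when the last budget, before taking $e$, is at least $w_d(e)+f_{b-\hat w(e)}(u')$. ∎

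The next lemma tells us which slices can be skipped.

**Lemma 3.2.** *Let $x\in\mathrm{Pareto}(v)$, $c=\hat x$, and $i<d$ with $c_i>0$. There are an edge $e=(u,u')$ and $y\in\mathrm{Pareto}(u')$ such that $\hat y\le c$, $\hat y\ne c$ and $c_i=y_i+w_i(e)$.*

*Proof.* Let $c'=c-\mathbf e_i$. Minimality of $x$ gives $f_{c'}(v)>f_c(v)$, so $H_c\ne H_{c'}$ by Lemma 3.1. Hence some edge $e=(u,u')$ with $\hat w(e)\ne\mathbf 0$ satisfies $f_{c-\hat w(e)}(u')<f_{c'-\hat w(e)}(u')$. By (1), some $y\in\mathrm{Pareto}(u')$ satisfies $\hat y\le c-\hat w(e)$ but not $\hat y\le c'-\hat w(e)$. This $y$ is as required. ∎

The algorithm sweeps a grid that grows as frontier points are found.

> **Algorithm 1.** Set $I(v)=\emptyset$ for all $v$, $G_i=\{0\}$ for all $i<d$, and $b=\mathbf 0$. Repeat:
>
> 1. Build $H_b$, using $I(\cdot)$ in place of $\mathrm{Pareto}(\cdot)$ in (1). Compute its values $g(v)$.
> 2. For each $v$ with $g(v)<\min\{x_d\mid x\in I(v),\ \hat x\le b\}$, add $(b,g(v))$ to $I(v)$. For each such $v$, each edge $e$ entering $v$ and each $i<d$, add $b_i+w_i(e)$ to $G_i$ if it is at most $L$.
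> 3. Replace $b$ by the lexicographically least element of $G_1\times\dots\times G_{d-1}$ that is lexicographically greater than $b$. Stop if there is none.

**Proposition 3.3.** *Algorithm 1 terminates with $I(v)=\mathrm{Pareto}(v)$ for all $v$.*

*Proof.* The vector $b$ increases lexicographically within $\{0,\dots,L\}^{d-1}$, so the algorithm terminates. We show that at the start of each iteration, $I(v)$ consists of the points $x\in\mathrm{Pareto}(v)$ with $\hat x$ lexicographically smaller than $b$. This holds initially.

The slice $H_b$ depends only on points with $\hat x\le b$ and $\hat x\ne b$, which are all known. Hence $g=f_b$. The point $(b,f_b(v))$ is minimal exactly when the test of Step 2 succeeds. So Step 2 adds exactly the frontier points with $\hat x=b$.

Now let $c$ be the lexicographically least vector after $b$ that equals $\hat x$ for some frontier point $x$, if there is one. The points $y$ given by Lemma 3.2 have $\hat y$ lexicographically smaller than $c$, so they have already been found. Since $c\le L\mathbf 1$, the vector $c$ belongs to the current grid. Thus Step 3 neither stops nor passes $c$. ∎

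### 3.2. Time Complexity

**Theorem 3.4.** *For fixed $d$, Algorithm 1 runs in time $\tilde O(mK^{d-1})$.*

*Proof.* Each $G_i$ is a subset of $\{0,\dots,L\}$. It receives at most one value for each edge $(v,v')$ and each point of $\mathrm{Pareto}(v')$. So $|G_i|\le K$, and there are at most $K^{d-1}$ iterations.

An iteration performs $O(m)$ insertions and $O(m)$ queries of the form (1). The sets involved have at most $(L+1)^{d-1}$ points. Range trees with insertions [20] perform each operation in amortized time polynomial in $\log L$. The slice has nonnegative weights and is solved in $O(m\log n)$ operations by the extension of Dijkstra's algorithm to games [21]. Step 3 takes $O(d)$ searches in balanced trees. ∎

The following lower bound also applies to computing $\mathrm{Pareto}(v_0)$, because scanning this set solves the CE problem.

**Proposition 3.5.** *Let $d,\alpha,\gamma$ be as in Theorem 2.3, and let $\delta>0$. Under SETH, the CE problem for natural weights, $m\le2n$ and $W\le n^\alpha$ cannot be solved in time $O(n^{\gamma-\delta})$.*

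**Proposition 3.6.** *Suppose that all frontiers of games with weights in $\{0,1\}$ and unbounded $d$ can be computed in time polynomial in the input and the output. Then $\mathrm P=\mathrm{NP}$.*

**Intuition of the proofs.** For Proposition 3.5, $\mathcal P_1$ stores a truth assignment in the current vertex and in $d-1$ budgets. Then $\mathcal P_2$ picks a clause, and $\mathcal P_1$ must exhibit a true literal. For Proposition 3.6, we build a game whose frontiers are small and known in advance when a given formula is unsatisfiable. The proofs are in Appendix A.

## 4. Ensured Values with Integer Weights

Until Section 4.5 we assume $d=2$.

Deleting the empty vertices creates no dead end and changes no remaining set $\mathrm{Ensure}(v)$. Indeed, $\mathcal P_2$ cannot enter an empty vertex from a nonempty one, and $\mathcal P_1$ loses by doing so. The same holds if we then delete the full vertices: $\mathcal P_1$ cannot enter one from a proper vertex, and $\mathcal P_2$ loses by doing so. We keep the value of $L$ from the original game.

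In Sections 4.1 and 4.2, **all vertices are proper**, and $B\ge1$ is an integer such that $-B\mathbf 1\notin\mathrm{Ensure}(v)$ for all $v$. Such a $B$ exists by upward closure. Section 4.3 shows that it can be chosen polynomial in $L$.

### 4.1. Slopes

Let $S=\{r_0<\dots<r_\ell\}$ be the set of fractions in $[0,1]$ with denominator at most $2L$. Put
$$\lambda^+_r(x)=rx_1+(1-r)x_2,\qquad\lambda^-_r(x)=(1-r)x_1+rx_2 .$$
Then $h_v(x)=\lambda^\varepsilon_{s^\varepsilon(v)}(x)$ whenever $\varepsilon z(x)\ge0$, and
$$\lambda^\varepsilon_{r'}(x)-\lambda^\varepsilon_r(x)=(r'-r)\,\varepsilon z(x).\tag{2}$$
If $c$ is the weight of a simple cycle, the affine map $r\mapsto\lambda^\varepsilon_r(c)$ is constant or has its zero at a fraction with denominator at most $2L$. Therefore
$$\lambda^\varepsilon_{r_i}(c)<0\ \Rightarrow\ \lambda^\varepsilon_{r_{i+1}}(c)\le0.\tag{3}$$

We use the following form of the positional determinacy of mean-payoff games [22, 23]. An arena with one rational weight per edge splits into two parts, computable in pseudo-polynomial time. In the *negative part*, $\mathcal P_1$ has a positional strategy that keeps the play there and makes all cycles negative. In the other part, $\mathcal P_2$ has a positional strategy that keeps the play there and makes all cycles nonnegative.

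Fix $\varepsilon$ and let $U_0=V$. For $i=0,\dots,\ell$, let $U_{i+1}$ be the negative part of the arena induced by $U_i$, for the weights $\lambda^\varepsilon_{r_i}(w(e))$. Let $\sigma_i$ and $\tau_i$ be the corresponding strategies of $\mathcal P_1$ on $U_{i+1}$ and of $\mathcal P_2$ on $U_i\setminus U_{i+1}$. By induction, no edge of $\mathcal P_2$ leaves $U_i$. Define
$$s^\varepsilon(v)=\max\{r_i\mid 0\le i\le\ell,\ v\in U_i\}.$$
These slopes are computable in time polynomial in $L$. Targets lie outside $U_1$, so their slopes are $0$. In Example 2.2, $s^+(u)=1/2$, $s^-(v)=1$, and the other two slopes are $0$.

**Proposition 4.1.** *If $h_v(x)\ge4L$, then $x\in\mathrm{Ensure}(v)$. If $h_v(x)\le-B-3L$, then $x\notin\mathrm{Ensure}(v)$.*

*Proof.* By symmetry we treat $z(x)\ge0$ and drop the superscript $+$. We use that a path decomposes into simple cycles and a simple path, and that
$$x_1=\lambda_r(x)+(1-r)z(x),\qquad x_2=\lambda_r(x)-rz(x).\tag{4}$$

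*First statement.* We prove by induction on $i\le\ell$ that $v\in U_i$, $z(x)\ge0$ and $\lambda_{r_i}(x)\ge4L$ imply $x\in\mathrm{Ensure}(v)$. For $i=0$ we have $x\ge4L\mathbf 1$, and Lemma 2.1 applies.

Let $v\in U_{i+1}$, $z(x)\ge0$ and $\lambda_{r_{i+1}}(x)\ge4L$, and let $\mathcal P_1$ follow $\sigma_i$. The play stays in $U_{i+1}$, and the current budget $x'$ satisfies $\lambda_{r_i}(x')\to+\infty$. By (3), it always satisfies $\lambda_{r_{i+1}}(x')\ge3L$. There are two cases.

- If $z(x')$ never becomes negative, the induction hypothesis eventually applies.
- Otherwise, at the first such time $-2W\le z(x')<0$. By (4), $x'_2>x'_1\ge3L-2W\ge L$, and Lemma 2.1 applies.

In both cases $\mathcal P_1$ reaches a winning configuration.

*The set $U_{\ell+1}$ is empty.* By the case $i=\ell$ and upward closure, $\mathcal P_1$ wins from $U_\ell$ whenever $x_1\ge4L$. From $U_{\ell+1}$, the strategy $\sigma_\ell$ makes $x_1$ tend to $+\infty$ while staying in $U_\ell$. A vertex of $U_{\ell+1}$ would thus be full.

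*Second statement.* Let $\mathcal P_2$ follow $\tau_i$ on $U_i\setminus U_{i+1}$, for every $i$. The slope then never increases along a play, so it is constant on every cycle. Give each edge $e=(u,u')$ the weight $\lambda_{s(u)}(w(e))$. Every cycle consistent with this strategy is nonnegative, so every consistent path weighs at least $-L$.

Consider a consistent sequence $(v_0,x^0),\dots,(v_j,x^j)$ starting at $(v,x)$, with $j\ge1$ and $z(x^i)\ge0$ for $i<j$. By (2), we have $\lambda_{s(v_i)}(x^i)\le\lambda_{s(v_{i-1})}(x^i)$ for $0<i<j$. Summing along the path gives
$$\lambda_{s(v_{j-1})}(x^j)\le\lambda_{s(v)}(x)+L\le-B-2L .$$
If $z(x^j)\ge0$, then $x^j_2<0$ by (4); likewise $x_2<0$. So $\mathcal P_1$ does not win while $z$ stays nonnegative. If $z(x^j)<0$, then $x^j_1<x^j_2\le-B-2L+2W\le-B$. Hence $x^j\notin\mathrm{Ensure}(v_j)$, and $\mathcal P_2$ wins from there. ∎

### 4.2. Periodicity

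Put $C=B+4L$ and $Z=4L^2(2C+5L)$. Call $(v,x)$ a *belt configuration* if $|h_v(x)|<C$. Proposition 4.1 decides all other configurations. Far from the origin, a change of slope forces the play out of the belts.

**Lemma 4.2.** *Let $(v,x)$ be a belt configuration with $\varepsilon z(x)\ge Z$. Let $e=(v,v')$ be an edge and $x'=x-w(e)$. If $s^\varepsilon(v')>s^\varepsilon(v)$, then $h_{v'}(x')\ge C$. If $s^\varepsilon(v')<s^\varepsilon(v)$, then $h_{v'}(x')\le-C-4L$.*

*Proof.* Write $s=s^\varepsilon(v)$ and $s'=s^\varepsilon(v')$. Since $\varepsilon z(x')\ge0$, Equation (2) gives
$$h_{v'}(x')=h_v(x)+(s'-s)\,\varepsilon z(x)-\lambda^\varepsilon_{s'}(w(e)).$$
Distinct elements of $S$ differ by at least $1/(4L^2)$. So the middle term has absolute value at least $2C+5L$, while the other two contribute less than $C+L$. ∎

For $r\in S$, choose an integer $q_r\in[2L,4L]$ with $q_rr\in\mathbb N$. Define the integer vectors
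$$a_{+,r}=q_r(1-r,-r),\qquad a_{-,r}=q_r(-r,1-r),\qquad a^\varepsilon(v)=a_{\varepsilon,s^\varepsilon(v)} .$$
They satisfy $\lambda^\varepsilon_r(a_{\varepsilon,r})=0$ and $\varepsilon z(a_{\varepsilon,r})=q_r$. Their entries have absolute value at most $4L$.

We use a theorem of Serre [24]: reachability games on one-counter automata, with zero tests, updates in $\{-1,0,1\}$ and initial counter $0$, are solvable in polynomial space.

**Proposition 4.3.** *There are integers $Z_1\ge Z$ and $p\ge1$ such that, for all $v$, $\varepsilon$ and $x$ with $\varepsilon z(x)\ge Z_1$,*
$$x\in\mathrm{Ensure}(v)\iff x+p\,a^\varepsilon(v)\in\mathrm{Ensure}(v).$$
*They are computable in space polynomial in $L$ and $B$. Membership of $x$ in $\mathrm{Ensure}(v)$ is decidable in space polynomial in $L$, $B$ and the bit length of $x$.*

*Proof.* We encode belt configurations by a control state and a counter. If $\varepsilon z(x)\ge Z$, put $q=\varepsilon z(a^\varepsilon(v))$ and write, uniquely,
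$$x=x^\circ+k\,a^\varepsilon(v),\qquad k\in\mathbb N,\qquad Z\le\varepsilon z(x^\circ)<Z+q .$$
If $|z(x)|<Z$, put $x^\circ=x$ and $k=0$. The control state is $(v,x^\circ)$ and the counter is $k$. Let $Q$ consist of these $O(nCZ)$ control states and two sinks, *win* and *lose*.

When the play is at a target or leaves the belts, we send it to the sink of the actual winner, known from Lemma 2.1 or Proposition 4.1. This changes the winner of no configuration. We check that the result is a one-counter game. For $k\ge1$:

- At a target, $\mathcal P_1$ wins exactly when $h_v(x)=\min\{x_1,x_2\}\ge0$. This does not depend on $k$.
- An edge that changes $s^\varepsilon$ leads to a sink independent of $k$, by Lemma 4.2.
- For an edge $e=(v,v')$ that preserves $s^\varepsilon$, the value $h_{v'}(x-w(e))$ is independent of $k$, and so is the next control state. Since $|z(w(e))|\le2W\le q$, the counter changes by $-1$, $0$ or $1$, again independently of $k$.

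For $k=0$, the next counter value is $0$ or $1$. States with $|z(x^\circ)|<Z$ never occur with a positive counter; we send those unused configurations to *lose*.

Let $X_k\subseteq Q$ be the set of states winning with counter $k$. For $X\subseteq Q$, let $\Phi(X)$ be the set of states from which $\mathcal P_1$ wins the following game. The counter starts at $1$ and the play stops when it first reaches $0$. The goal is to reach *win* or to stop in $X$.

Transitions at positive counter values do not depend on the value, so $X_{k+1}=\Phi(X_k)$. By Serre's theorem, $X_0$ and $\Phi$ are computable in space polynomial in $|Q|$. Iterating $\Phi$ therefore decides membership within the stated space.

Let $T=2^{|Q|}$. There is a $p$ with $1\le p\le T$ such that $X_{k+p}=X_k$ for all $k\ge T$, and iteration finds it in polynomial space. Take $Z_1=Z+4LT$, so that $\varepsilon z(x)\ge Z_1$ implies $k\ge T$. This proves the equivalence inside the belts. Outside them it holds because adding $a^\varepsilon(v)$ preserves $h_v$. ∎

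### 4.3. Position of the Belts

It remains to recognize the full vertices and to bound $B$. Here we delete only the empty vertices.

The idea is to let $\mathcal P_2$ bound the budget by $y+ka$, where $y$ is bounded above, $k\in\mathbb N$, and $a$ is one of the vectors $a_{\varepsilon,r}$. We forget $k$ and let $\mathcal P_1$ answer the question whether it is zero.

**Definition 4.4 (Ray Game).** A *mode* is either $0$ or a pair $(\varepsilon,r)\in\{+,-\}\times S$. The game maintains a vertex $v$, a mode $\mu$ and a vector $y\in\mathbb Z^2$. Each round has three steps.

1. *Turn.* If $\mu=0$, $\mathcal P_2$ may choose any mode. If $\mu=(\varepsilon,r)$, he may replace it by $(\varepsilon,r')$ with $r'<r$, in which case $4L\mathbf 1$ is added to $y$.
2. *Shift.* If $\mu\neq0$, $\mathcal P_2$ either *pushes*, which subtracts $a_\mu$ from $y$, or asks for a *pop*. In the latter case $\mathcal P_1$ either accepts, which adds $a_\mu$ to $y$, or refuses, which sets $\mu$ to $0$.
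3. *Move.* The owner of $v$ chooses an edge $e=(v,v')$. The vertex becomes $v'$, and $w(e)$ is subtracted from $y$.

We say that $\mathcal P_2$ *wins from $v$ with credit $R$* if, starting from $v$ in mode $0$, he can prevent each component of $y$ from ever exceeding its initial value by more than $R$.

This is a two-dimensional energy game, with energy $-y$. Its size and its weights are polynomial in $L$.

**Lemma 4.5.** *If $\mathcal P_2$ wins the ray game from $v$ with credit $R$, then $-(R+1)\mathbf 1\notin\mathrm{Ensure}(v)$.*

*Proof.* Start the original game and the ray game with $x=y=-(R+1)\mathbf 1$. Player $\mathcal P_2$ copies edges between the two games, follows his winning strategy, and answers the pops himself. He maintains $k\in\mathbb N$ with
$$x\le y+k\,a_\mu,$$
where $a_0=\mathbf 0$, and $k=0$ in mode $0$.

A push increments $k$. A pop is accepted if $k>0$, which decrements $k$, and is refused otherwise. A turn from mode $0$ keeps $k=0$. For a turn from $(\varepsilon,r)$ to $(\varepsilon,r')$, observe that $r'<r$ implies
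$$k\,a_{\varepsilon,r}\le\frac{kq_r}{q_{r'}}\,a_{\varepsilon,r'}\le\Big\lceil\frac{kq_r}{q_{r'}}\Big\rceil a_{\varepsilon,r'}+4L\mathbf 1 .$$
So he replaces $k$ by $\lceil kq_r/q_{r'}\rceil$. Moves change $x$ and $y$ equally.

At all times $y\le-\mathbf 1$, and $a_\mu$ has a nonpositive component. Hence $x$ never belongs to $\mathbb N^2$. ∎

**Lemma 4.6.** *If $v$ is proper, then $\mathcal P_2$ wins the ray game from $v$ with some finite credit.*

**Intuition of the proof.** Player $\mathcal P_2$ follows a winning strategy of the original game from a virtual budget. When $|z(y)|$ becomes large, he enters the mode of the current belt and holds $z(y)$ nearly constant by pushing and popping. By Proposition 4.3, a net total of $p$ pushes or pops does not affect the winner. He therefore only needs to count them modulo $p$, and a refused pop costs him nothing. The credit obtained depends on $B$ and $p$, but only its finiteness matters. The proof is in Appendix B.

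We now use the following result [17, Proposition 2.4, Lemma 3.1 and Theorem 3.3]. Consider a two-dimensional energy game with $N$ vertices and weights of absolute value at most $U$. If the energy player wins with some initial credit, then he wins with credit $(4NU)^{128}$ in each component. Whether he wins with some credit is decidable in time polynomial in $N$ and $U$.

**Proposition 4.7.** *The proper vertices are computable in time polynomial in $L$. There is an explicit $B$, polynomial in $L$, with $-B\mathbf 1\notin\mathrm{Ensure}(v)$ for every proper $v$.*

*Proof.* By Lemmas 4.5 and 4.6, a nonempty vertex is proper exactly when $\mathcal P_2$ wins the ray game from it with some credit. By the cited result, this is decidable in time polynomial in $L$, and a credit $R$ polynomial in $L$ suffices. By Lemma 4.5, $B=R+1$ works. ∎

### 4.4. Time and Space Complexity

*Proof of Statements 1 and 2 of Theorem 2.4.* We classify the vertices by Lemma 2.1 and Proposition 4.7, and keep the proper ones. We compute their slopes and put $C=B+4L$, with $B$ from Proposition 4.7. Statement 1 is then Proposition 4.1.

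Statement 2 is trivial for empty and full vertices, so let $v$ be proper. Since $B$ is polynomial in $L$, Proposition 4.3 computes $Z_1$ and $p$ in space polynomial in $L$. Let $Y$ be either $\mathrm{Pareto}(v)$ or $\{x\in\mathrm{Ensure}(v)\mid h_v(x)<C\}$.

A vector $x$ is in $\mathrm{Pareto}(v)$ exactly when $x$ is ensured and neither $x-\mathbf e_1$ nor $x-\mathbf e_2$ is. In that case $x-\mathbf 1$ is not ensured. So, for both choices of $Y$, all its points satisfy $|h_v(x)|<C+1$. Moreover, for $\varepsilon z(x)>Z_1$, membership in $Y$ is invariant under adding $p\,a^\varepsilon(v)$. Thus $Y$ is the union of

- its points with $|z(x)|\le Z_1$, and
- the progressions $x+\mathbb N\cdot p\,a^\varepsilon(v)$, for $x\in Y$ with $Z_1<\varepsilon z(x)\le Z_1+p\,q_{s^\varepsilon(v)}$.

The finitely many candidate points have bit length polynomial in $L$. We enumerate and test them with Proposition 4.3. To describe $\mathrm{Ensure}(v)$, we add the set $\{x\mid h_v(x)\ge C\}$, which is given by linear inequalities. ∎

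### 4.5. Dimension Three

**Proposition 4.8.** *For $d=3$ and one signed component, it is undecidable whether $\mathrm{Pareto}(v)$ contains a vector with $x_1+x_2+x_3=0$.*

This implies Statement 3 of Theorem 2.4, since the question is decidable for a given semilinear set.

**Intuition of the proof.** Two natural components address a cell in the computation table of a Turing machine. Player $\mathcal P_1$ justifies the content of a cell by announcing its predecessors, and $\mathcal P_2$ challenges one of them. This is the classical table game, also used for countdown games in [15]. A third component turns inequalities into equalities. The proof is in Appendix B.

## 5. Constrained Existence

This section proves Theorem 2.6.

**Easiness.** Let $\kappa=2$, and order the components so that the first $d-2$ are not signed. If one of $x_1,\dots,x_{d-2}$ is negative, the answer is no. Otherwise we store these $d-2$ budgets in the vertices. A move that would make one of them negative leads to a non-target sink. This gives an equivalent two-dimensional game with at most
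$$1+n\prod_{i\le d-2}(x_i+1)$$
vertices and the same bound $W$.

By Propositions 4.3 and 4.7, its CE problem is solved in space polynomial in this number, in $W$ and in the bit length of $x$. This is exponential space in general, and polynomial space for fixed $d$ and unary numbers.

For $\kappa=1$, we store $d-1$ budgets in the vertices. The remaining one-dimensional game is solved in pseudo-polynomial time [7]. This gives exponential time in general, and polynomial time for fixed $d$ and unary numbers.

**Hardness.** In an *exact reachability game* of dimension $j$, we are given an arena with weights in $\mathbb Z^j$, an initial vertex, a set $F'$ of vertices and $c\in\mathbb Z^j$. Player $\mathcal P_1$ wins if the play is at some time in $F'$ with accumulated weight exactly $c$. Deciding the winner is

- EXPTIME-hard for $j=1$ and natural weights in binary, by countdown games [10];
- EXPSPACE-hard for $j=1$ and integer weights in binary [11] (see also [15]);
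- PSPACE-hard for $j=1$ and integer weights in unary [12];
- undecidable for $j=2$ and integer weights [12].

We reduce such a game to the CE problem in dimension $j+1$. Before each vertex of $F'$, insert a vertex where $\mathcal P_1$ may continue or move to a new target, in both cases with weight $\mathbf 0$. Append to each weight the negative of the sum of its components, and take $x=(c,-\sum_ic_i)$.

The components of $x$, and those of every finite cost, sum to zero. So a cost is at most $x$ exactly when it equals $x$, and the reduction is correct. The four cases give at most one, two, two and three signed components, respectively. Larger dimensions are obtained by adding zero components. ∎

## A. Additional Contents of Section 3

*Proof of Proposition 3.5.* Take a $k$-CNF formula with $N$ variables. Put $\nu=\lceil N/\gamma\rceil$ and $\beta=\lceil(1+\alpha)\nu\rceil$. After adding dummy variables, split the variables into a block $0$ of size $\nu$ and blocks $1,\dots,d-1$ of size $\beta$. The variables of block $i\ge1$ are named $(i,j)$, for $0\le j<\beta$.

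The *choice* $(i,j)$ is a vertex of $\mathcal P_1$ with two edges: *true*, of weight $2^j\mathbf e_i$, and *false*, of weight $2^j\mathbf e_d$. All other edges have weight $\mathbf 0$. The game has three phases.

1. $\mathcal P_1$ goes through all choices $(i,j)$. He then moves to one of $2^\nu$ vertices, representing the assignments of block $0$.
2. $\mathcal P_2$ picks a clause not satisfied by this assignment of block $0$. Then $\mathcal P_1$ picks a literal of the clause outside block $0$; if there is none, the play enters a non-target sink.
3. $\mathcal P_1$ goes through a fresh copy of all choices and then reaches the target. In this copy, the variable of the selected literal is forced to the value that falsifies the literal.

If block $0$ satisfies all clauses, Phase 2 is skipped and no choice is forced.

Let $x=(2^\beta-1)(1,\dots,1,d-1)$. As in the hardness proof of [1], every finite cost has the same sum of components as $x$. So it is at most $x$ exactly when it equals $x$. Two $\beta$-bit numbers add up to $2^\beta-1$ exactly when their bits are complementary. Hence $\mathcal P_1$ wins exactly when Phase 3 reverses every choice of Phase 1. He can do so exactly when the selected literal, if any, is true under the assignment of Phase 1. Thus $x$ is ensured if and only if the formula is satisfiable.

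Put $W=2^{\lfloor\alpha\nu\rfloor}$. Replace each heavier edge by a path of at most $2^{\nu+2}$ edges with weights at most $W$. The arena has $2^\nu N^{O(1)}$ edges and at least $2^\nu$ vertices. Adding isolated targets gives $m\le2n$, with $n=2^\nu N^{O(1)}$ and $W\le n^\alpha$.

The construction takes time $2^{N/2}N^{O(1)}$, since $\gamma\ge2$. An $O(n^{\gamma-\delta})$ algorithm would solve the instance in time $2^{(1-\delta/\gamma)N}N^{O(1)}$. The saving in the exponent does not depend on $k$, which contradicts SETH. ∎

*Proof of Proposition 3.6.* Take a CNF formula with $N$ variables, and use one component for each of the $2N$ literals. Let $A$ be the set of the $N$ vectors $\mathbf e_l+\mathbf e_{\neg l}$. At $v_0$, player $\mathcal P_2$ picks a clause, with weight $\mathbf 0$. Then $\mathcal P_1$ moves to the target, either with a weight in $A$ or with weight $\mathbf e_l$ for a literal $l$ of the clause.

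A vector $x\ge\mathbf 0$ is ensured from $v_0$ exactly when it dominates an element of $A$ or its support meets every clause. Hence $\mathrm{Pareto}(v_0)=A$ if and only if the formula is unsatisfiable. The frontiers of the other vertices always have polynomial size.

Run the assumed algorithm for the polynomial time it would need on an unsatisfiable formula. The formula is unsatisfiable exactly when the algorithm halts within this time and reports $\mathrm{Pareto}(v_0)=A$. ∎

## B. Additional Contents of Section 4

*Proof of Lemma 4.6.* Apply Sections 4.1 and 4.2 to the game restricted to its proper vertices, with any valid $B$. This gives slopes and constants $C,Z,Z_1,p$. Put
$$D=8Lp\,|S|,\qquad M=Z_1+D+6L .$$

For every nonzero mode $\mu$, player $\mathcal P_2$ keeps a number $k_\mu\in\{0,\dots,p-1\}$. It is the number of pushes minus the number of accepted pops made in that mode, modulo $p$. He also keeps a number $j\in\mathbb N$, initially $0$. His *virtual budget* is
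$$\xi=y+\sum_{\mu\ne0}k_\mu a_\mu+j\mathbf 1 .$$
We always have
$$|z(\xi)-z(y)|\le D,\qquad y\le\xi+D\mathbf 1.\tag{5}$$

The initial value of $y$ is irrelevant to the credit, so we take $y=-B\mathbf 1$. We maintain the following invariants at the start of each round, where $v$ is the current vertex.

- **(I1)** $|z(y)|\le M+6L$. In mode $(\varepsilon,r)$, moreover $\varepsilon z(y)\ge M-6L$.
- **(I2)** $\xi\notin\mathrm{Ensure}(v)$. In particular $v$ is proper, since the empty vertices were deleted.
- **(I3)** In mode $(\varepsilon,r)$, we have $r\ge s^\varepsilon(v)$. If $r>s^\varepsilon(v)$, then $\xi+4L\mathbf 1\notin\mathrm{Ensure}(v)$.

They hold initially. Player $\mathcal P_2$ plays a round as follows.

*Turn.* If the mode is $(\varepsilon,r)$, or if it is $0$ and $\varepsilon z(y)>M$ for some $\varepsilon$, he sets it to $(\varepsilon,s^\varepsilon(v))$. Otherwise he stays in mode $0$. By (I3), this is legal and preserves (I2). The value $z(y)$ does not change.

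*Shift.* In mode $(\varepsilon,s^\varepsilon(v))$, he pushes if $\varepsilon z(y)>M$ and asks for a pop otherwise. A push or an accepted pop changes $\varepsilon z(y)$ by an amount between $2L$ and $4L$, so afterwards
$$M-4L\le\varepsilon z(y)\le M+4L .$$
If the mode after this step is $0$, then $|z(y)|\le M$. The coming move changes $z(y)$ by at most $2L$, so (I1) will hold in the next round.

During a push or an accepted pop, $\xi$ changes only if $k_\mu$ wraps around, and then it changes by $\pm p\,a^\varepsilon(v)$. Both before and after the step, $\varepsilon z(y)\ge M-6L$, so $\varepsilon z(\xi)\ge Z_1$ by (5). Proposition 4.3 shows that (I2) is preserved. A refusal does not change $\xi$.

*Move.* First, $\mathcal P_2$ increases $j$ as far as (I2) allows. This is a finite increase by Lemma 2.1, and it does not change $z(\xi)$. Now $\xi\notin\mathrm{Ensure}(v)$ and $\xi+\mathbf 1\in\mathrm{Ensure}(v)$. Proposition 4.1 gives
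$$-C\le-B-3L-1<h_v(\xi)<4L<C,$$
so $(v,\xi)$ is a belt configuration.

If $v\in V_2$, he chooses an edge $e=(v,v')$ with $\xi'=\xi-w(e)\notin\mathrm{Ensure}(v')$. If $v\in V_1$, every edge has this property. This gives (I2) for the next round.

Suppose the mode is $(\varepsilon,s^\varepsilon(v))$. Then $\varepsilon z(\xi)\ge Z$, and Lemma 4.2 applies. The inequality $s^\varepsilon(v')>s^\varepsilon(v)$ would give $\xi'\in\mathrm{Ensure}(v')$, so it is impossible. If $s^\varepsilon(v')<s^\varepsilon(v)$, then $h_{v'}(\xi'+4L\mathbf 1)\le-C$, so $\xi'+4L\mathbf 1\notin\mathrm{Ensure}(v')$. This gives (I3).

*Boundedness.* At the start of each round, (I2) and Lemma 2.1 give $\min\{\xi_1,\xi_2\}<L$. By (I1) and (5), $|z(\xi)|\le M+6L+D$. Hence
$$y\le(M+7L+2D)\mathbf 1 .$$
Within a round, each component of $y$ increases by at most $9L$. So one finite credit suffices for all plays. ∎

*Proof of Proposition 4.8.* View a Turing machine started on the blank tape as a cellular automaton with alphabet $\Gamma$ and rule $g:\Gamma^3\to\Gamma$. It has a blank symbol $\square$ with $g(\square,\square,\square)=\square$. Initially, cell $0$ holds a symbol $\theta_0\ne\square$ and all other cells are blank. A symbol $\theta_h$ appears if and only if the machine halts.

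Let $c(i,j)$ be the content of cell $j-i$ at time $i$. Then $c(i,j)=\square$ for $j<0$, and
$$c(i+1,j)=g\big(c(i,j-2),\,c(i,j-1),\,c(i,j)\big).$$

We build a game with weights in $\mathbb N^2$ and a vertex $[\theta]$ of $\mathcal P_1$ for each $\theta\in\Gamma$. At $[\theta]$, he may move to a non-target sink or use one of the following options.

- **(a)** If $\theta=\theta_0$, he moves to the target with weight $(0,0)$. If $\theta=\square$, he reaches the target through a loop, with any total weight $(0,j)$ such that $j\ge1$.
- **(b)** He announces $b\in\{0,1,2\}$ and symbols $\eta_0,\eta_1,\eta_2$ such that $g(\eta_2,\eta_1,\eta_0)=\theta$ and $\eta_l=\square$ for $l>b$. Then $\mathcal P_2$ may pick $l\le b$ and move to $[\eta_l]$ with weight $(1,l)$. If $b<2$, he may instead *challenge*. After a challenge, $\mathcal P_1$ reaches the target through a loop, with any total weight $(i',b)$ such that $i'\in\mathbb N$.

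We claim that, for $(i,j)\in\mathbb N^2$, $\mathcal P_1$ can force the cost from $[\theta]$ to be exactly $(i,j)$ if and only if $c(i,j)=\theta$. We argue by induction on $i$.

For $i=0$, option (b) loses to the reply $l=0$, and option (a) gives the claim. For $i\ge1$, only option (b) can win. The choice $b>j$ loses to the reply $l=b$, and the choice $b<\min\{j,2\}$ loses to a challenge. So $b=\min\{j,2\}$, and a challenge, if available, fails. For $l>b$ we have $\eta_l=\square=c(i-1,j-l)$. By induction, $\mathcal P_1$ wins exactly when $\eta_l=c(i-1,j-l)$ also holds for all $l\le b$. Such an announcement exists exactly when $c(i,j)=\theta$.

Finally, append the component $w_3=-w_1-w_2$, which is the only signed one. The components of every finite cost now sum to zero, so those of every ensured vector have a nonnegative sum. A vector with sum zero is therefore ensured exactly when it can be forced exactly, and it is then minimal. Hence $\mathrm{Pareto}([\theta_h])$ contains a vector with sum zero if and only if the machine halts. ∎
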